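\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\opT}{\mathbb{T}}
\newcommand{\opI}{\mathbb{I}}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Disc}{\operatorname{Disc}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\rs}{\rho_\star}
\newcommand{\ryr}{\rho_{\mathrm{YR}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title{The Tight Contraction Factor of Davis--Yin Splitting on Convex Problems Has No General Formula in Radicals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi and Ryu used scaled relative graphs to bound the contraction factor of Davis--Yin splitting (DYS) on convex problems in closed form. We study how far their bounds can be improved. When one of the two proximal terms is smooth, a $4\times4$ matrix decides whether one-dimensional quadratics attain the tight factor $\rs$. If they do not, $\rs^2$ is a root of an explicit polynomial, which for almost all such parameters is a sextic with Galois group $S_6$. For a generic problem on $\R^n$, $n\ge2$, the $k$-th power of the DYS operator has Lipschitz constant exactly $\rs^k$ for every $k$. Finally, under the stepsize condition of Yi and Ryu's second theorem, the gap $1-\rho$ of their best bound can be improved by a factor of at most $2$, and this constant is sharp.
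\end{abstract}

\section{Introduction}
We study the problem
\[
\underset{x\in\cH}{\mbox{minimize}}\quad f(x)+g(x)+h(x)
\]
on a real Hilbert space $\cH$, with three convex, closed, and proper (CCP) terms, of which $h$ is smooth. Given a stepsize $\alpha>0$ and an averaging parameter $\lambda>0$, Davis--Yin splitting (DYS) \cite{DY} iterates the operator
\[
\opT=\opI-\lambda\prox_{\alpha g}+\lambda\prox_{\alpha f}\,(2\prox_{\alpha g}-\opI-\alpha\nabla h\,\prox_{\alpha g}).
\]

Yi and Ryu \cite{YR} used scaled relative graphs (SRG) to bound the Lipschitz constant of $\opT$ by closed-form expressions in $\alpha$, $\lambda$, and the strong convexity and smoothness constants. They pointed out that their bounds are not tight. They also observed that, in one numerical instance, tuning a free parameter of their proof seems to close the gap.

This paper establishes limits on such improvements. In $\R^n$ with $n\ge2$, neither grouping iterations nor passing to an equivalent metric improves on the tight one-step factor (Theorem~\ref{thm:iterates}). If $f$ or $g$ is smooth, we characterize exactly when this factor is attained by one-dimensional quadratics, and we give a polynomial equation for it in the remaining case (Theorem~\ref{thm:dichotomy}). For almost all parameters in the remaining case, and in one of the settings plotted in \cite{YR}, the factor cannot be expressed by radicals (Theorem~\ref{thm:galois}). On the other hand, if $\lambda<2-\alpha(\mu_h+L_h)/2$, where $h$ is $\mu_h$-strongly convex and $L_h$-smooth, then no analysis can more than double the gap $1-\rho$ certified in \cite{YR} (Theorem~\ref{thm:two}).

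\subsection{Prior works}
Closed-form linear rates for DYS were given by Davis and Yin \cite{DY}, Condat and Richt\'arik \cite{CR}, Lee, Yi, and Ryu \cite{LYR}, and Yi and Ryu \cite{YR}. The last two works build on the SRG of Ryu, Hannah, and Yin \cite{RHY}. Our starting point is the reduction in \cite{LYR} of the Lipschitz constant to the maximum modulus of a polynomial. Ryu, Taylor, Bergeling, and Giselsson \cite{RTBG} compute tight factors of DYS numerically by semidefinite programming; see also \cite{WFCP}. Worst-case sublinear rates are studied in \cite{NSJM}.

For two operators, tight factors in radicals are known in many settings. Examples are the results of Giselsson and Boyd \cite{GB}, Giselsson \cite{G}, and Ryu et al.\ \cite{RTBG} on Douglas--Rachford splitting (DRS), and the recent results of Brice\~no-Arias, Rold\'an, and Taylor on its variants \cite{BR,BRT}. To our knowledge, it was not known whether DYS admits such a formula.

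Galois theory has been used to exclude closed forms in geometric optimization \cite{Bajaj} and semidefinite programming \cite{NRS}. The closest result of this kind is due to Pokutta and Stellato \cite{PS}, who exhibit a condition number at which the asymptotic rate of Nesterov's method is not expressible by radicals. The idea of prescribing curvature along a trajectory, which we use for Theorem~\ref{thm:iterates}, appears in the instability construction of Attia and Koren \cite{AK}. Category arguments for Lipschitz constants are familiar from the theory of nonexpansive maps \cite{BD}.

\subsection{Preliminaries}

\paragraph{Function classes}
Let $\cF_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth CCP functions, where $\mu=0$ and $L=\infty$ impose no restriction. A \emph{problem} is a triple $(f,g,h)\in\cF_{\mu_f,L_f}\times\cF_{\mu_g,L_g}\times\cF_{\mu_h,L_h}$. The eight \emph{parameters} always satisfy
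\[
0\le\mu_f<L_f\le\infty,\quad 0\le\mu_g<L_g\le\infty,\quad 0\le\mu_h<L_h<\infty,\quad \alpha,\lambda>0 .
\]
We write $\Lip$ for the least Lipschitz constant of a map.

\paragraph{Normalized parameters}
With $1/\infty=0$, set
\begin{align*}
a_-&=\frac{\lambda}{1+\alpha L_f},& b_-&=\frac{\lambda}{1+\alpha L_g},& c_-&=\frac{2-\lambda-\alpha L_h}{\lambda},\\
a_+&=\frac{\lambda}{1+\alpha\mu_f},& b_+&=\frac{\lambda}{1+\alpha\mu_g},& c_+&=\frac{2-\lambda-\alpha\mu_h}{\lambda}.
\end{align*}
Let $a_\circ,b_\circ,c_\circ$ be the midpoints and $R_a,R_b,R_c$ the half-lengths of the intervals $[a_-,a_+]$, $[b_-,b_+]$, $[c_-,c_+]$. Let $\cT\subset\mathbb{C}^3$ be the product of the three circles with these intervals as diameters. Its eight real points are called \emph{vertices}. Define
\[
\zeta(a,b,c)=(1-a)(1-b)+abc,\qquad \rs=\max_{\cT}|\zeta|,\qquad \sigma=\max_{\text{vertices}}|\zeta| .
\]
Note that $\sigma>0$, since $\zeta$ is nonzero and affine in each variable.

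Each vertex corresponds to a problem on $\R$ made of three quadratics with extreme curvatures, where infinite curvature means the indicator of $\{0\}$. For that problem, $\opT$ is multiplication by the value of $\zeta$ at the vertex. Hence $\sigma$ is a lower bound on every valid linear rate, whether one-step or asymptotic.

\paragraph{Upper bounds from the SRG}
Write $D=\max\{|c_-|,|c_+|\}$ and
\[
k_f=\frac{1-a_\circ}{a_\circ},\qquad m_f=1-\frac{a_-a_+}{a_\circ},\qquad \nu_f=\min_{a\in\{a_\pm\}}\{1-\zeta(a,a,c_+)\},
\]
and define $k_g,m_g,\nu_g$ in the same way from $b_\pm$. In this notation, the results we use read as follows.

\begin{fact}[Corollary 2.2 and Lemma 1.1 of \cite{LYR}, as applied in \cite{YR}]\label{fact:srg}
Every problem satisfies $\Lip(\opT)\le\rs$.
\end{fact}

\begin{fact}[Theorems 1 and 2 of \cite{YR} and their proofs]\label{fact:yr}
Each of $\rho_f,\rho_g,\rho_h$ below is at least $\rs$ under the stated condition:
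\begin{align*}
\rho_f^2&=m_f\max_{b\in\{b_\pm\}}\{(1-b)^2+D^2b^2/k_f\} &&\text{if } a_\circ<1,\\
\rho_g^2&=m_g\max_{a\in\{a_\pm\}}\{(1-a)^2+D^2a^2/k_g\} &&\text{if } b_\circ<1,\\
\rho_h&=1-\vartheta+\sqrt{(\vartheta-\nu_f)(\vartheta-\nu_g)},\quad \vartheta=1/(1+c_\circ), &&\text{if } c_\circ>0 .
\end{align*}
\end{fact}

Theorem 2 of \cite{YR} is printed with a square on the left-hand side. We use the stronger form established by its proof. We write $\ryr$ for the smallest of those among $\rho_f,\rho_g,\rho_h$ that are defined.

\paragraph{Pairs of conics}
Identify a polynomial of degree at most two in $(x,y)$ with its symmetric $3\times3$ matrix in $(x,y,1)$. If $\det(s\Gamma+H)=d_0s^3+d_1s^2+d_2s+d_3$, set
\[
\Disc(\Gamma,H)=d_1^2d_2^2-4d_0d_2^3-4d_1^3d_3+18d_0d_1d_2d_3-27d_0^2d_3^2 .
\]

\begin{fact}[The tact-invariant \cite{Salmon}]\label{fact:conic}
$\Disc(\Gamma,H)\ne0$ if and only if the two conics meet in exactly four points of the complex projective plane, in which case they meet transversally. In particular, $\Disc(\Gamma,H)=0$ if $\Gamma$ and $H$ have a common zero at which their gradients are linearly dependent.
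\end{fact}

\paragraph{Galois groups}
A number is \emph{expressible by radicals} over a field if it lies in an extension obtained by successively adjoining finitely many roots of arbitrary orders. This covers formulas with maxima, minima, absolute values, and case distinctions, since these only select among such numbers. No root of a sextic with Galois group $S_6$ is expressible by radicals.

\begin{fact}[Chapter VII, Section 2 of \cite{Lang}]\label{fact:spec}
Let $P$ be a monic polynomial over an integrally closed domain, and suppose its reduction modulo a maximal ideal is separable. Then the Galois group of the reduction embeds, as a permutation group of the roots, in the Galois group of $P$ over the field of fractions.
\end{fact}

\section{Limits on the contraction factors of DYS}
Our first theorem identifies $\rs$ as the tight factor in a strong sense. On $\R^n$, we identify a problem with $(\prox_{\alpha f},\prox_{\alpha g},\nabla h)$ and use the topology of locally uniform convergence.

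\begin{theorem}\label{thm:iterates}
Fix any parameters, and let $\cH=\R^n$ with $n\ge2$. Every problem in a dense $G_\delta$ set satisfies
\[
\Lip(\opT^k)=\rs^k\qquad\text{for all }k\ge1 .
\]
For such a problem, $\opT$ has Lipschitz constant at least $\rs$ in every metric that is bi-Lipschitz equivalent to the Euclidean one.
\end{theorem}

To describe $\rs$, label the endpoints of the three intervals $a_0,a_1$, $b_0,b_1$, $c_0,c_1$ in any way such that $|\zeta(a_0,b_0,c_0)|=\sigma$. Write
\[
\gamma_{jkl}=\frac{\zeta(a_j,b_k,c_l)}{\zeta(a_0,b_0,c_0)},\qquad
G=\begin{pmatrix}
1&\gamma_{100}&\gamma_{010}&\gamma_{001}\\
\gamma_{100}&1&\gamma_{110}&\gamma_{101}\\
\gamma_{010}&\gamma_{110}&1&\gamma_{011}\\
\gamma_{001}&\gamma_{101}&\gamma_{011}&1
\end{pmatrix}.
\]
Next, define
\begin{gather*}
\ell_f=1+k_f(x-1),\quad n_f=1+m_f(x-1),\quad \ell_g=1+k_g(y-1),\quad n_g=1+m_g(y-1),\\
\Gamma(x,y)=c_\circ(c_\circ x+\ell_g)(c_\circ y+\ell_f)-R_c^2(1+c_\circ xy),\\
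H_t(x,y)=t(1+c_\circ xy)-c_\circ n_fn_g,\qquad \Psi(t)=\Disc(\Gamma,H_t).
\end{gather*}
Here $d_j$ has degree at most $j$ in $t$, so $\Psi$ has degree at most six.

\begin{theorem}\label{thm:dichotomy}
Assume $\min\{L_f,L_g\}<\infty$. If $G$ is positive semidefinite, then $\rs=\sigma$. Otherwise, $\rs>\sigma$ and $\Psi(\rs^2)=0$.
\end{theorem}

The assumption excludes no contractive case, since $L_f=L_g=\infty$ gives $\sigma\ge\zeta(0,0,c_+)=1$.

\begin{theorem}\label{thm:galois}
\textup{(i)} For the classes $f\in\cF_{0,1}$, $g\in\cF_{0,\infty}$, $h\in\cF_{2/3,1}$ and $\alpha=\lambda=1$,
\[
\rs^2=\min_{3<w<7}\Phi(w),\qquad \Phi(w)=\frac{(w-1)(w-2)(w+3)}{w(w-3)(7-w)(4w-3)} .
\]
The minimal polynomial of $\rs^2$ over $\Q$ has degree six and Galois group $S_6$. Hence $\rs$ is not expressible by radicals over $\Q$.

\textup{(ii)} Suppose the eight parameters are finite and algebraically independent over $\Q$, and let $\mathbb{K}$ be the field they generate. Then $\Psi$ has degree six and Galois group $S_6$ over $\mathbb{K}$. Hence $\rs$ is expressible by radicals over $\mathbb{K}$ if and only if $G\succeq0$.
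\end{theorem}

Almost every parameter tuple is algebraically independent. By continuity, the region where $\rs>\sigma$ is open, and it contains all tuples close enough to the instance in (i). On this region, every valid factor given by a formula in radicals with rational coefficients is strictly larger than $\rs$ almost everywhere. Our last theorem shows that the formulas of \cite{YR} nevertheless lose little.

\begin{theorem}\label{thm:two}
Assume $\lambda<2-\alpha(\mu_h+L_h)/2$, that is, $c_\circ>0$. Let $\kappa=\min\{\lambda,2-\lambda\}$. Then
\begin{equation}\label{eq:two}
\sigma\le\rs\le\ryr\le\sigma+\min\left\{\frac{1-\sigma}{2},\ \frac{36(1-\sigma)^2}{\kappa}\right\}.
\end{equation}
In particular, $1-\sigma\le2(1-\ryr)$. Neither the constant $1/2$ nor the exponent $2$ in \eqref{eq:two} can be improved, even if $\sigma$ is replaced by $\rs$ on the right.
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:iterates}--\ref{thm:two}}
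For a compact interval $I=[\iota_-,\iota_+]$ with $\iota_-<\iota_+$, let $\cP(I)$ be the set of continuous gradient maps $F\colon\R^n\to\R^n$ satisfying
\[
\iota_-\|x-y\|^2\le\langle Fx-Fy,x-y\rangle\le\iota_+\|x-y\|^2\qquad\text{for all }x,y.
\]
These maps have a common Lipschitz constant, and $\cP(I)$ is closed under locally uniform limits. Call $F$ \emph{strict} if it is $C^\infty$ and its Jacobian $F'$ has spectrum in the interior of $I$ at every point. Strict maps are dense: mollify, and then take a convex combination with $\frac12(\iota_-+\iota_+)\opI$. We need one elementary fact about them.

\begin{fact}\label{fact:surgery}
Let $F\in\cP(I)$ be strict, $U$ a ball centered at $x_0$, and $N$ a symmetric matrix with spectrum in the interior of $I$. For every $y$ close enough to $Fx_0$, some strict $\tilde F$ agrees with $F$ outside $U$ and satisfies $\tilde Fx_0=y$ and $\tilde F'(x_0)=N$.
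\end{fact}

\begin{proof}
Take $x_0=0$. First add to $F$ the gradient of $\varphi(x)\langle y-F0,x\rangle$, where $\varphi$ is a smooth bump supported in $U$ and equal to $1$ near $0$. By compactness, this preserves strictness if $y$ is close to $F0$. So we may assume $F0=y$.

Let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $s>0$, put
\[
\psi_s(x)=\tfrac12\chi(s\log\|x\|)\,\langle x,(N-F'(0))x\rangle .
\]
This smooth function is supported in $\|x\|\le e^{-1/s}$. Its Hessian is $\chi(s\log\|x\|)(N-F'(0))+O(s)$, uniformly in $x$. On the support, the Jacobian of $\tilde F=F+\nabla\psi_s$ therefore lies within $o(1)$ of the segment from $F'(0)$ to $N$ as $s\to0$. Thus $\tilde F$ is strict for small $s$, and it has the required value and Jacobian at $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterates}]
Put $A=\lambda\prox_{\alpha f}$, $B=\lambda\prox_{\alpha g}$, and $Cx=(2/\lambda-1)x-\alpha\nabla h(x/\lambda)$. Then
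\begin{equation}\label{eq:T}
\opT=\opI-B+A(B+CB-\opI).
\end{equation}
We have $\prox_{\alpha f}=\nabla(\alpha f+\frac12\|\cdot\|^2)^*$, and conjugation exchanges strong convexity and smoothness \cite{BC}. So $(A,B,C)$ ranges over all of $\cP([a_-,a_+])\times\cP([b_-,b_+])\times\cP([c_-,c_+])$, which is completely metrizable. For $k,l\ge1$, let
\[
\mathcal{O}_{k,l}=\{(A,B,C)\mid\Lip(\opT^k)>\rs^k-1/l\}.
\]
This set is open, because $\opT^kx$ depends continuously on $(A,B,C)$ for each $x$. By Baire's theorem and Fact~\ref{fact:srg}, the first claim follows once we show that it is dense.

Let $(a,b,c)\in\cT$ maximize $|\zeta|$, and let $\xi\ne0$ be a vector. Identify a plane containing $\xi$ with $\mathbb{C}$. Write $b=b_\circ+R_be^{i\phi}$, and choose a symmetric orthogonal matrix $S$ with $S\xi=e^{i\phi}\xi$. The symmetric matrix $b_\circ\opI+R_bS$ has spectrum in $[b_-,b_+]$ and maps $\xi$ to $b\xi$. In the same way, there are symmetric matrices with spectra in $[c_-,c_+]$ and $[a_-,a_+]$ that multiply $b\xi$ by $c$ and $(b+cb-1)\xi$ by $a$, respectively. The matrix \eqref{eq:T} formed from these three maps $\xi$ to $\zeta(a,b,c)\xi$.

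Repeat this with the image of $\xi$, and so on. We obtain $k$ triples of symmetric matrices $(A_j,B_j,C_j)$ whose matrices $T_j$ in \eqref{eq:T} satisfy $\|T_k\cdots T_1\|\ge\rs^k$. After a small perturbation, all spectra are interior and $\|T_k\cdots T_1\|>\rs^k-1/l$.

Now take any strict triple $(A,B,C)$ and a point $z_1$. Computing $\opT^kz_1$ takes $3k$ evaluations:
\[
x_j=Bz_j,\qquad y_j=Cx_j,\qquad w_j=A(x_j+y_j-z_j),\qquad z_{j+1}=z_j-x_j+w_j .
\]
Go through them in order. At each one, apply Fact~\ref{fact:surgery} in a small closed ball around the query point that contains no earlier query point, and set the Jacobian to $B_j$, $C_j$, or $A_j$, as appropriate. The next query point is the current output plus a vector that is already fixed. We can therefore choose the output so that the next query point is new. Earlier values and Jacobians are unaffected.

At the end, $(\opT^k)'(z_1)=T_k\cdots T_1$, so the new triple is in $\mathcal{O}_{k,l}$. Because of the common Lipschitz bound, each modification is uniformly bounded by a constant times the radius of its ball. This proves density.

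Finally, suppose $\opT$ is $\rho$-Lipschitz in a metric that is within a factor $\Lambda$ of the Euclidean one. Then $\rs^k\le\Lambda^2\rho^k$ for all $k$, so $\rho\ge\rs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Write $\chi_a=|a-a_\circ|^2-R_a^2$, and define $\chi_b,\chi_c$ likewise.

\medskip\noindent\emph{Step 1: $\rs=\sigma$ implies $G\succeq0$.}
Parametrize $\cT$ near $(a_0,b_0,c_0)$ by
\[
a=\frac{a_0+is_1a_1}{1+is_1},\qquad b=\frac{b_0+is_2b_1}{1+is_2},\qquad c=\frac{c_0+is_3c_1}{1+is_3},\qquad s\in\R^3 .
\]
Since $\zeta$ is affine in each variable,
\[
\frac{\zeta(a,b,c)}{\zeta(a_0,b_0,c_0)}=\frac{\sum_{j,k,l}\gamma_{jkl}(is_1)^j(is_2)^k(is_3)^l}{(1+is_1)(1+is_2)(1+is_3)} .
\]
Therefore $\sigma^2-|\zeta|^2=\sigma^2\omega(s)+O(\|s\|^4)$, where
\[
\omega(s)=\|s\|^2+2(\gamma_{110}s_1s_2+\gamma_{101}s_1s_3+\gamma_{011}s_2s_3)-(\gamma_{100}s_1+\gamma_{010}s_2+\gamma_{001}s_3)^2 .
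\]
The matrix of $\omega$ is the Schur complement of the top left entry of $G$. So $G\succeq0$ if and only if $\omega\ge0$, and the latter holds if $\rs=\sigma$.

\medskip\noindent\emph{Step 2: $G\succeq0$ implies $\rs=\sigma$.}
Put $u=(1+c)b-1$, so that $\zeta=1-b+au$, and let $u_0=(1+c_0)b_0-1$. We first show that
\begin{equation}\label{eq:nondeg}
G\succeq0\quad\Longrightarrow\quad u_0\ne0\ \text{ and }\ b_0\ne0 .
\end{equation}
In a positive semidefinite matrix with unit diagonal, an off-diagonal entry equal to $1$ forces the two corresponding rows to be equal. If $u_0=0$, then $\gamma_{100}=1$, so $\gamma_{010}=\gamma_{110}$. This gives $(1+c_0)b_1=1=(1+c_0)b_0$, which is impossible. If $b_0=0$, then $\gamma_{001}=1$, so $\gamma_{010}=\gamma_{011}$. This gives $a_0=0$, and hence $L_f=L_g=\infty$, which is excluded.

We now build a multiplier certificate of the kind used in \cite{RTBG}. Let $v=(1,b,bc,au)^\top$. Each of $1,b,bc,u,au,\zeta$ is a linear form in $v$ with real coefficients. So for real $\tau_1,\tau_2,\tau_3$ there is a real symmetric matrix $S$ with
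\[
\sigma^2-|\zeta|^2+\tau_1|u|^2\chi_a+\tau_2\chi_b+\tau_3|b|^2\chi_c=v^*Sv\qquad\text{on }\mathbb{C}^3 .
\]
The left side vanishes at $(a_0,b_0,c_0)$. Each $\chi$ vanishes there and has a nonzero derivative in its own real variable. By \eqref{eq:nondeg}, we can choose the $\tau_j$ so that the three real partial derivatives of the left side vanish there too.

Let $v_0,v_a,v_b,v_c$ be the value and the partial derivatives of $v$ at that vertex. Then $Sv_0$ is orthogonal to all four. The matrix $(v_0,v_b,v_c,v_a)$ is triangular with diagonal $(1,1,b_0,u_0)$, so these vectors form a basis and $Sv_0=0$.

In the parametrization of Step 1, $v=v_0+i\eta(s)+O(\|s\|^2)$, where
\[
\eta(s)=s_1(a_1-a_0)v_a+s_2(b_1-b_0)v_b+s_3(c_1-c_0)v_c .
\]
On $\cT$ we have $\sigma^2-|\zeta|^2=(v-v_0)^*S(v-v_0)$. Comparing quadratic terms gives $\eta(s)^\top S\eta(s)=\sigma^2\omega(s)\ge0$. Together with $Sv_0=0$, this shows $S\succeq0$. Hence $|\zeta|\le\sigma$ on all of $\cT$.

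\medskip\noindent\emph{Step 3: stationarity when $\rs>\sigma$.}
It remains to show that $\rs>\sigma$ implies $\Psi(\rs^2)=0$. We prove this for arbitrary endpoints $0\le a_-<a_+$, $0\le b_-<b_+$, $c_-<c_+$. The numbers $\rs,\sigma$ and the coefficients of $\Psi$ are continuous in the endpoints. We may therefore restrict to the dense set where
\begin{equation}\label{eq:generic}
a_-b_-c_\circ k_fk_g\ne0,\qquad c_\pm^2\ne k_fk_g .
\end{equation}

Let $(a,b,c)\in\cT$ maximize $|\zeta|$. Put $z=\zeta(a,b,c)$ and $t=\rs^2$, and write $c=c_\circ+R_ce^{i\theta}$. The numbers $a$ and $b$ are not both real, since otherwise the maximum over $c$ would be attained at a vertex. Stationarity along the three circles gives real $p,q$ with
\begin{equation}\label{eq:stat}
\partial_a\zeta=pz(\bar a-a_\circ),\qquad \partial_b\zeta=qz(\bar b-b_\circ),\qquad ab(c-c_\circ)/z\in\R .
\end{equation}
Let $\ba=(1-a,a)^\top$, $\bb=(1-b,b)^\top$, and $M=\operatorname{diag}(1,c)$, so that $z=\ba^\top M\bb$. Define
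\[
Q_a=\begin{pmatrix}a_-a_+&a_-a_+-a_\circ\\ a_-a_+-a_\circ&a_-a_++1-2a_\circ\end{pmatrix},\qquad
X=\begin{pmatrix}1&1\\1&1\end{pmatrix}+pQ_a,
\]
and define $Q_b$ and $Y$ likewise, with $q$ in place of $p$. Then $\ba^*Q_a\ba=\chi_a=0$, and
\begin{equation}\label{eq:entries}
X_{22}-X_{12}=k_f(X_{11}-X_{12}),\qquad 1-X_{12}=m_f(X_{11}-X_{12}),
\end{equation}
with the analogous identities for $Y$. Moreover,
\begin{equation}\label{eq:sing}
zX\bar\ba=M\bb,\qquad zY\bar\bb=M\ba .
\end{equation}
To check the first equation, multiply it by the independent rows $\ba^\top$ and $(-1,1)$ and use \eqref{eq:stat}. The second is symmetric.

Regard the Hermitian matrix
\[
K=\begin{pmatrix}\rs X&M\\ \bar M&\rs Y\end{pmatrix}
\]
as a function of $(p,q,\theta)$, with $\rs$ fixed. At the point under consideration, \eqref{eq:sing} says that $\xi=(z\bar\ba/\rs,-\bb)$ is in the kernel of $K$. Also, $\xi^*(\partial K)\xi=0$ for each of the three partial derivatives. For $p$ and $q$ this is $\chi_a=\chi_b=0$, and for $\theta$ it is the last condition in \eqref{eq:stat}. The adjugate of $K$ is a multiple of $\xi\xi^*$, possibly zero. By Jacobi's formula, $\det K$ and its gradient both vanish.

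Expanding the determinant and using $|c|^2=2c_\circ\Re c-c_-c_+$, we get $\det K=E_0+2E_1\Re c$, where
\begin{align*}
E_0(p,q)&=t^2\det X\det Y-tX_{22}Y_{22}-c_-c_+(1-tX_{11}Y_{11}),\\
E_1(p,q)&=c_\circ(1-tX_{11}Y_{11})-tX_{12}Y_{12}.
\end{align*}
We claim that
\begin{equation}\label{eq:tangent}
E_0=E_1=0,\qquad \nabla E_0=-2(\Re c)\nabla E_1 .
\end{equation}
It suffices to prove $E_1=0$. If $c$ is not real, this follows from $\partial_\theta\det K=0$.

Suppose $c$ is real. Then $K$ is real, so $\bar\xi$ is also in its kernel. The vectors $\xi$ and $\bar\xi$ are independent, because $\ba$ and $\bb$ have coordinate sum $1$ and are not both real. The matrix $\partial_\theta K$ is antisymmetric and $\xi^*(\partial_\theta K)\xi=0$, so its Hermitian form vanishes on the span of $\xi$ and $\bar\xi$. In a basis beginning with these vectors, the form $K(p,q,\theta+s)$ has top left $2\times2$ block $O(s^2)$ and off-diagonal blocks $O(s)$. Its determinant is thus $O(s^4)$. Since $\det K(p,q,\theta+s)=E_0+2E_1(c_\circ\pm R_c\cos s)$, we again get $E_1=0$.

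\medskip\noindent\emph{Step 4: the two conics.}
We first check that $X_{12}Y_{12}\ne0$. By symmetry, suppose $X_{12}=0$. Then $E_1=0$ gives $tX_{11}Y_{11}=1$, and \eqref{eq:entries} gives $X_{22}=k_fX_{11}\ne0$. Now $0=E_0=-t^2X_{11}X_{22}Y_{12}^2$, so $Y_{12}=0$ as well. The second rows of \eqref{eq:sing} read $zX_{22}\bar a=bc$ and $zY_{22}\bar b=ac$. As $ab\ne0$, they imply $|c|^2=tX_{22}Y_{22}=k_fk_g$ and $abc/z\in\R$. With \eqref{eq:stat} and $c_\circ\ne0$, the latter shows that $ab/z$, and hence $c$, is real. This contradicts \eqref{eq:generic}.

We may therefore use $x=X_{11}/X_{12}$ and $y=Y_{11}/Y_{12}$ as local coordinates, since they are nonconstant M\"obius functions of $p$ and $q$. By \eqref{eq:entries},
\[
X=\frac1{n_f}\begin{pmatrix}x&1\\1&\ell_f\end{pmatrix},\qquad Y=\frac1{n_g}\begin{pmatrix}y&1\\1&\ell_g\end{pmatrix}.
\]
With $\tau=t/(n_fn_g)\ne0$, this gives $E_1=c_\circ-\tau(1+c_\circ xy)$ and
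\[
E_0=\tau^2(x\ell_f-1)(y\ell_g-1)-\tau\ell_f\ell_g-c_-c_+(1-\tau xy).
\]
Using $c_-c_+=c_\circ^2-R_c^2$, we obtain the identities
\[
H_t=-n_fn_gE_1,\qquad \tau^2\Gamma=-c_\circ^2E_0-\big(c_\circ\tau\ell_f\ell_g+c_-c_+(\tau+c_\circ)\big)E_1 .
\]
By \eqref{eq:tangent}, $\Gamma$ and $H_t$ vanish at $(x,y)$, and both gradients are multiples of $\nabla E_1$. Fact~\ref{fact:conic} yields $\Psi(t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:galois}]
\emph{Step 1: the critical points of $\Phi$.}
The derivative $\Phi'$ equals $2P$ divided by the square of the denominator of $\Phi$, where
\[
P(w)=2w^6-99w^4+412w^3-786w^2+684w-189 .
\]
We show that $P$ has Galois group $S_6$ over $\Q$. Modulo $7$, we have $P\equiv2wP_5$ with $P_5=w^5+3w^3+3w^2-w-1$, and
\[
w^{49}-w\equiv5(w^4+4w^3+4w^2+w+2)\pmod{7,\ P_5}.
\]
Euclid's algorithm applied to $P_5$ and this quartic gives the remainders $w^3+4w^2+w$ and $3w^2+w+2$, which are coprime. So $P_5$ has no root in $\mathbb{F}_{49}$ and is irreducible over $\mathbb{F}_7$. Thus $P$ is either irreducible over $\Q$ or has a rational root. Its values modulo $11$ at $0,1,\dots,10$ are
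\[
9,\ 2,\ 7,\ 1,\ 1,\ 1,\ 7,\ 5,\ 5,\ 7,\ 10,
\]
so it has no rational root. The Galois group is therefore transitive. By Fact~\ref{fact:spec}, applied to $P/2$ over $\mathbb{Z}[1/2]$, it contains a $5$-cycle, so it is $2$-transitive.

The polynomial $P$ changes sign on each of the intervals
\begin{equation}\label{eq:intervals}
(-9,-8),\qquad(0,\tfrac12),\qquad(1,2),\qquad(4,5).
\end{equation}
Its roots are not all real, because
\[
P(1+s)=2s^6+12s^5-69s^4+56s^3-114s^2-36s+24
\]
violates Newton's inequalities: $56^2<69\cdot114$. So exactly four roots are real, and complex conjugation is a transposition. A $2$-transitive group containing one transposition contains all of them, so the group is $S_6$.

Let $w_1,\dots,w_6$ be the roots of $P$. If two of the values $\Phi(w_j)$ were equal, all six would be equal by $2$-transitivity. This is impossible, since $\Phi$ has degree four. Hence the $\Phi(w_j)$ are distinct, and the Galois group permutes them as $S_6$.

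\medskip\noindent\emph{Step 2: the roots of $\Psi$.}
In the instance of (i), the three intervals are $[\frac12,1]$, $[0,1]$, $[0,\frac13]$. Thus $k_f=m_f=\frac13$, $k_g=m_g=1$, $c_\circ=R_c=\frac16$, and
\[
108\,\Gamma=x^2+6xy+3y^2+2x+12y-3,\qquad 18\,H_t=3t(xy+6)-(x+2)y .
\]
The coefficient of $t^6$ in $\Psi$ is $\Disc(\Gamma,1+xy/6)$. These two conics have no common component and meet at $(1,-6)$, $(-3,2)$, $(6,-1)$, and $(-6,1)$. By Fact~\ref{fact:conic}, $\Psi$ has degree six.

The conic $\Gamma=0$ is parametrized by
\[
x(w)=\frac{6(w-2)}{w^2-6w+3}-2,\qquad y(w)=-\frac{(w-1)(w+3)}{w^2-6w+3},
\]
and along it $6H_t=(xy+6)(t-\Phi(w))$. For $t=\Phi(w_j)$, this has a multiple zero at $w_j$. Since $w_j$ has degree six over $\Q$, neither $w^2-6w+3$ nor $x'(w)$ vanishes there. So $\nabla\Gamma$ and $\nabla H_t$ annihilate the same nonzero tangent vector, and $\Psi(\Phi(w_j))=0$. The roots of $\Psi$ are therefore exactly the six numbers $\Phi(w_j)$, and its Galois group is $S_6$.

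\medskip\noindent\emph{Step 3: selecting the root.}
Here $\sigma=\frac12$ is attained at a vertex with $b_0=0$, so $G\not\succeq0$ by \eqref{eq:nondeg}. Also $\rho_g^2=\frac5{18}$. By Theorem~\ref{thm:dichotomy} and Fact~\ref{fact:yr}, some $j$ satisfies
\[
\tfrac14<\rs^2=\Phi(w_j)\le\tfrac5{18}.
\]
The root $w_j$ is real, because $\Phi(\bar w_j)=\Phi(w_j)$ and the six values are distinct. So it lies in one of the intervals \eqref{eq:intervals}. Bounding the factors of $\Phi$ gives $|\Phi|\le660/46200$ on $(-9,-8)$ and $|\Phi|\le(5/4)/10$ on $(1,2)$. On $(0,\frac12)$,
\[
\Phi(w)=\frac{1-w}{w(3-4w)}\cdot\frac{(2-w)(3+w)}{(3-w)(7-w)}\ge1\cdot\frac27>\frac5{18},
\]
where the two bounds reduce to $(2w-1)^2\ge0$ and $13w-9w^2\ge0$. Hence $w_j\in(4,5)$. This is the only critical point of $\Phi$ in $(3,7)$, and $\Phi\to+\infty$ at both ends of that interval. This proves (i).

\medskip\noindent\emph{Step 4: independent parameters.}
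In (ii), $\mathbb{K}=\Q(a_\pm,b_\pm,c_\pm,\alpha,\lambda)$, and these eight generators are algebraically independent. The coefficients of $\Psi$ lie in the polynomial ring over $\Q$ in these generators with $a_\circ b_\circ$ inverted. Invert also the coefficient of $t^6$, which is nonzero at the instance of (i). The resulting ring is integrally closed, and evaluation at that instance maps it onto $\Q$. By Step 2 and Fact~\ref{fact:spec}, $\Psi$ has Galois group $S_6$ over $\mathbb{K}$. The last assertion follows from Theorem~\ref{thm:dichotomy}, because $\sigma\in\mathbb{K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Only the last inequality of \eqref{eq:two} and the sharpness need proof. Since $c_\circ>0$, we have $D=c_+$ and
\[
\varepsilon:=\frac1{1+c_+}=\frac{\lambda}{2-\alpha\mu_h}\in[\lambda/2,1).
\]
For $a,b\in[0,\lambda]$, put $u=1-a/\varepsilon$ and $v=1-b/\varepsilon$. Then $u,v\in[-1,1]$ and
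\[
Z(a,b):=\zeta(a,b,c_+)=1-\varepsilon+\varepsilon uv .
\]
Let $U$, $V$, and $\sigma_+$ be the maxima of $|u|$, $|v|$, and $|Z|$ over $a\in\{a_\pm\}$ and $b\in\{b_\pm\}$. Then $\nu_f=\varepsilon(1-U^2)$ and $\nu_g=\varepsilon(1-V^2)$, and both are less than $\vartheta$. The AM--GM inequality gives
\begin{equation}\label{eq:rhoh}
\rho_h\le1-\varepsilon+\varepsilon(U^2+V^2)/2\le1 .
\end{equation}
In particular, $\sigma_+\le\sigma\le1$. The right side of \eqref{eq:two} is nondecreasing in $\sigma\in[0,1]$, because the quadratic term is the smaller one only when $1-\sigma\le\kappa/72$. With $\delta=1-\sigma_+$, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\ryr\le\sigma_++\delta/2\qquad\text{and}\qquad\ryr\le\sigma_++36\delta^2/\kappa .
\end{equation}

\medskip\noindent\emph{Step 1: the case $(a_\circ-\varepsilon)(b_\circ-\varepsilon)\ge0$.}
Here $U$ and $V$ are attained at values $u,v$ of the same sign, so $\delta=\varepsilon(1-UV)\le\varepsilon$. By \eqref{eq:rhoh} and $|U-V|\le1-UV$,
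\[
\rho_h\le\sigma_++\varepsilon(U-V)^2/2\le\sigma_++\delta^2/(2\varepsilon).
\]
This implies both parts of \eqref{eq:goal}. In Steps 2 and 3, we assume $(a_\circ-\varepsilon)(b_\circ-\varepsilon)<0$.

\medskip\noindent\emph{Step 2: the first bound.}
Whenever $b_\circ<1$, put $\beta=b_\circ(1-b_\circ)$ and, for $a\in\{a_\pm\}$, put $z=Z(a,b_\circ)$. Then
\[
|z|+R_b|u|=\max_\pm|Z(a,b_\pm)|\le\sigma_+ .
\]
Since $(1-b_\circ)(1-a)^2+b_\circ c_+^2a^2=z^2+\beta u^2$, the number $\rho_g^2$ is the maximum over $a\in\{a_\pm\}$ of
\begin{equation}\label{eq:W}
W=m_g\left(\frac{z^2}{1-b_\circ}+b_\circ u^2\right)=\left(1+\frac{R_b^2}{\beta}\right)(z^2+\beta u^2).
\end{equation}
By the symmetry between $f$ and $g$, assume in this step that $b_\circ<\varepsilon$. Then $|z|=|1-\varepsilon+(\varepsilon-b_\circ)u|\le1-b_\circ$. As $R_b\le b_\circ$, the first bound follows from
\[
\sqrt{(1+R^2/\beta)(z^2+\beta u^2)}\le\frac{1+|z|+R|u|}{2}\qquad(0\le R\le b_\circ).
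\]
The left side is convex in $R$ and the right side is affine, so we check the endpoints, using $\sqrt{s}\le(1+s)/2$. At $R=b_\circ$, the radicand is $z^2/(1-b_\circ)+b_\circ u^2\le|z|+b_\circ|u|$. At $R=0$ with $|z|\ge\frac12$, we have $\beta\le|z|(1-|z|)$, so the radicand is at most $|z|$. At $R=0$ with $|z|\le\frac12$, the radicand is at most $z^2+\frac14\le(1+|z|)^2/4$.

\medskip\noindent\emph{Step 3: the second bound.}
If $\delta\ge\kappa/2$, it follows from the first bound, so let $\delta<\kappa/2$. Checking the corners of $[0,\lambda]^2$ gives $-Z\le\max\{0,\lambda-1\}<\sigma_+$. Hence $Z=\sigma_+$ at some pair of endpoints, and there $uv=1-\delta/\varepsilon>0$. These $u$ and $v$ have the same sign and modulus at least $1-\delta/\varepsilon$.

The midpoints of the ranges of $u$ and $v$ have opposite signs. By symmetry, we may assume in this step that the midpoint for $v$ has the sign opposite to these endpoints. The range of $v$ then contains both of $\pm(1-\delta/\varepsilon)$. Therefore
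\[
b_-\le\delta,\qquad|b_\circ-\varepsilon|\le\delta/2,\qquad\kappa/4\le b_\circ\le(\lambda+\delta)/2\le1-\kappa/4 .
\]
In particular, \eqref{eq:W} applies. For either $a\in\{a_\pm\}$, write $z=1-b_\circ+\Delta$, where $\Delta=(\varepsilon-b_\circ)(u-1)$ satisfies $|\Delta|\le\delta$. Then $W/m_g=J+\Delta^2/(1-b_\circ)$ with
\[
J=1+2\Delta-b_\circ(1-u^2)=2(z+b_\circ|u|)-1+b_\circ(1-|u|)^2 .
\]
If $b_\circ(1-|u|)\ge4\delta$, the first expression gives $J\le1-2\delta$. Otherwise, we use the second expression and $z+b_\circ|u|\le\sigma_++b_-$. In both cases,
\[
J\le1-2\delta+2b_-+16\delta^2/b_\circ .
\]
Since $m_g=1-2b_-+b_-^2/b_\circ>0$, we conclude that
\[
\sqrt W\le\frac{m_g+W/m_g}{2}\le1-\delta+\frac{17\delta^2}{2b_\circ}+\frac{\delta^2}{2(1-b_\circ)}\le\sigma_++\frac{36\delta^2}{\kappa}.
\]

\medskip\noindent\emph{Step 4: sharpness.}
Take $\alpha=1$, $\lambda=\frac32$, $f,h\in\cF_{0,\eta}$, and $g\in\cF_{2,2+\eta}$, and let $\eta\to0$. The torus $\cT$ shrinks to $(\frac32,\frac12,\frac13)$, where $\zeta=0$, so $\rs\to0$. The factor $\rho_f$ is undefined for small $\eta$, while $\rho_g\to\frac12$ and $\rho_h\to\frac14+\sqrt{\frac34\cdot\frac1{12}}=\frac12$. Hence the constant $1/2$ is sharp.

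Next take $\alpha=\lambda=1$, $f,h\in\cF_{0,1}$, and $g\in\cF_{\mu,\infty}$ with $0<\mu\le\frac13$. Then $\sigma=1/(1+\mu)$, attained at $(1,b_+,1)$. The only nonzero off-diagonal entries of $G$ are $\gamma_{100}=\gamma_{110}=(1+\mu)/2$ and $\gamma_{101}=\mu/2$. They lie in the second row and column, and their squares sum to less than $1$. So $G\succeq0$ and $\rs=\sigma$. On the other hand,
\[
\rho_f^2=\sigma^2(1+\mu^2/3),\qquad\rho_g^2\ge1/(1+2\mu)\ge\rho_f^2,\qquad\rho_h=1 .
\]
Thus $\ryr-\rs\sim(1-\rs)^2/6$ as $\mu\to0$, and the exponent $2$ is sharp.
\end{proof}

\subsection{Comparison with previous results}

\paragraph{Comparison with Yi and Ryu \cite{YR}}
One of the families plotted in \cite{YR} is $f\in\cF_{0,1}$, $g\in\cF_{0,\infty}$, $h\in\cF_{\mu_h,1}$ with $\alpha=\lambda=1$. For $\mu_h<\frac12$, we have $\sigma=1-\mu_h$, and the only nonzero off-diagonal entries of $G$ are $\gamma_{100}=\frac12$ and $\gamma_{110}=1/(2-2\mu_h)$. For $\mu_h\ge\frac12$, we may take $b_0=0$ and apply \eqref{eq:nondeg}. Theorem~\ref{thm:dichotomy} thus gives
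\[
\rs=\sigma\quad\Longleftrightarrow\quad\mu_h\le1-1/\sqrt3 .
\]
The instance of Theorem~\ref{thm:galois}(i) is the member $\mu_h=\frac23$ of this family. There $\sigma=0.5$, $\rs\approx0.5081$, and $\ryr\approx0.5270$.

\paragraph{Comparison with the tuned bound}
The tuning suggested at the end of \cite{YR} yields the factor
\[
\rho_{\mathrm{tun}}^2=\inf_{r>0}\ \max_{a\in\{a_\pm\},\,b\in\{b_\pm\}}\big((1-a)^2+Da^2/r\big)\big((1-b)^2+Drb^2\big).
\]
The instance examined there has $(\mu_f,L_f)=(0.7,1.5)$, $(\mu_g,L_g)=(2,3)$, $(\mu_h,L_h)=(0.8,1.3)$, $\alpha=0.9$, and $\lambda=1$. The choice $r=2$ gives the factor $785/1739=\zeta(a_-,b_-,c_+)$, which confirms the tightness observed numerically.

This tightness does not hold in general. The infimum above is that of a maximum of four functions of the form $e_0+e_1r+e_2/r$. It is reached at a crossing, at a stationary point, or in a limit $r\to0$ or $r\to\infty$. So $\rho_{\mathrm{tun}}$ is expressible by radicals in the parameters. By Theorem~\ref{thm:galois}, $\rho_{\mathrm{tun}}>\rs$ in the instance of (i) and for almost all parameters with $G\not\succeq0$.

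\paragraph{Comparison with Lee, Yi, and Ryu \cite{LYR} and Ryu et al.\ \cite{RTBG}}
These works characterize the tight factor of one iteration over classes of monotone operators, as a maximum modulus and as the value of a semidefinite program. For a single iteration, passing to subdifferentials requires only two-point interpolation \cite{THG}. Theorem~\ref{thm:iterates} adds that one convex problem attains the bound for all numbers of iterations at once. Theorem~\ref{thm:galois} shows that the closed-form solutions found for DRS in \cite{RTBG} have no counterpart in radicals for DYS over the classes of \cite{YR}.

\section{Discussion and conclusion}
Under the stepsize condition of Theorem~\ref{thm:two}, the rates of Yi and Ryu are within a factor of $2$ of the best possible gap. For fixed $\lambda$, they are exact to first order as the rate tends to $1$. The remaining loss cannot be removed by a better formula in radicals: for almost all parameters, such a formula is tight only where it equals the rate $\sigma$ of one-dimensional quadratics.

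Our results have three limitations. First, Theorems~\ref{thm:iterates}--\ref{thm:galois} concern Lipschitz constants. The worst asymptotic rate of convergence to a fixed point lies in $[\sigma,\rs]$, and we do not determine it when $G\not\succeq0$. Second, Theorem~\ref{thm:dichotomy} does not say which root of $\Psi$ equals $\rs^2$, and $\Psi$ vanishes identically for some exceptional parameters, such as $c_\circ=0$. Third, Theorem~\ref{thm:galois} does not exclude closed forms on lower-dimensional families, for example when $\alpha$ and $\lambda$ are tuned to the function classes.

\end{document}
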